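# Nested solutions for compositions of greedy linear programs over acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein, Brucker and Hoffman showed that greedy linear programs composed along a series parallel graph have nested optimal solutions, provided that costs are combined by an associative, monotone, separately convex Monge operation. We determine how much of this survives on acyclic graphs of serial-parallel width $k$. For every continuous operation of this kind on a closed interval of nonnegative reals, some nested family of solutions is within a factor $(1+o(1))\ln k/\ln\ln k$ of the optimum for every upper bound on the sum of the variables. Examples show that this factor is best possible whenever the interval is unbounded and the operation depends on both arguments. The proofs use a representation theorem: on three or more arguments, every such operation is a convex function of a sum.

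*Key words:* Greedy algorithm, nested solutions, Monge property, serial-parallel width, network flow, associativity, lower bound.

## 1. Introduction

Bein, Brucker and Tamir [4] proved that the greedy algorithm solves all cost flow problems on an acyclic network exactly when the network is series parallel. Hoffman [11] admitted path costs other than sums, and Bein, Brucker and Hoffman [3] replaced each edge by an entire greedy linear program. In all these results one feasible vector, cut off at the appropriate point, is optimal for every value of the flow.

On other graphs the greedy algorithm fails, but a better choice of that one vector might still be nearly optimal throughout. We show that no choice is within a constant factor in general, and we find the worst loss asymptotically, including its leading constant. This requires a description of the associative operations allowed in [3], a question raised at the end of that paper.

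The results are stated below and proved in Section 2. Section 3 relates them to earlier work, and Section 4 gives two further examples.

Consider a linear program

$$\max\{cx:\ Ax\le a,\ x\ge0\}\tag{1.1}$$

with nonnegative data, no zero column in $A$, and $c_1\ge c_2\ge\cdots$. We call $|x|=\sum_i x_i$ the *mass* of $x$ and $cx$ its *value*. The *truncation* $x^v$ keeps the first $v$ units of mass of $x$. The greedy vector $\bar x$ is obtained by maximizing $x_1,x_2,\ldots$ in turn. As in [3], the program is *s.c.p.g.* (strongly constrained parametrically greedy) if, for every attainable mass $v$, the vector $\bar x^v$ is an optimal feasible vector of mass $v$.

Let $C\subseteq[0,\infty)$ be a closed interval. An operation $F:C\times C\to C$, written $F(x,y)=x\circ y$, is *admissible* if it is continuous and associative, is nondecreasing and convex in each variable, and has the Monge property

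$$x\le x',\ y\le y'\quad\text{imply}\quad x'\circ y-x\circ y\le x'\circ y'-x\circ y'.\tag{1.2}$$

Apart from continuity, these are the conditions on $F$ in [3]. Continuity follows from the other conditions except at a largest point of $C$.

Throughout, $G$ is an acyclic directed graph in which every edge lies on a path from the source $s$ to the sink $t$. "Path" means $s$–$t$ path. Give each edge a program (1.1) with costs in $C$. The *$G$-composition* has a nonnegative variable for every path $e_1,\ldots,e_n$ together with a choice of one column $i_j$ from the program of each $e_j$. The cost of this variable is

$$c^{(e_1)}_{i_1}\circ\cdots\circ c^{(e_n)}_{i_n}.$$

The *marginal* at $e$ is the vector whose $i$th entry is the sum of the variables using column $i$ of $e$. The constraints say that each marginal is feasible for the program of its edge.

For any program (1.1), any feasible $z$ and any $v\ge0$, put

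$$V(v)=\max\{cx:\ x\text{ feasible},\ |x|\le v\},\qquad V_z(v)=\max\{cx:\ 0\le x\le z,\ |x|\le v\}=cz^v.$$

The *nesting ratio* of the program is

$$r=\inf\{\rho\ge1:\ \text{some feasible }z\text{ has }\rho V_z(v)\ge V(v)\text{ for all }v\ge0\}.\tag{1.3}$$

A coordinatewise nondecreasing family of feasible vectors lies below its limit $z$. Hence no procedure that only increases variables can guarantee a factor better than $r$, whatever its running time.

A *cut* is a set of edges meeting every path. The *serial-parallel width* of $G$, or simply its *width*, is the largest number of edges shared by a path and an inclusionwise minimal cut [15]. The graphs of width 1 are the series parallel graphs [6]. Thus Theorem 1.3 of [3] gives $r=1$ for compositions of s.c.p.g. programs over graphs of width 1.

Our two main results are as follows. The $o(1)$ terms depend on $k$ alone.

**Theorem 1.1.** *Let $F$ be admissible on an unbounded interval and depend on both arguments. For every large $k$ there is a graph $G$ with at most $k$ vertices, and hence width at most $k$, and there are programs $\max\{c_ex:\ 0\le x\le1\}$ on its edges, whose $G$-composition has*

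$$r\ge(1-o(1))\frac{\ln k}{\ln\ln k}.$$

**Theorem 1.2.** *If $F$ is admissible and $G$ has width at most $k$, then every $G$-composition of s.c.p.g. programs has*

$$r\le(1+o(1))\frac{\ln k}{\ln\ln k}.$$

Theorem 1.1 covers ordinary cost flows, where $F$ is the sum, and also the product. The bound of Theorem 1.2 does not depend on the size of $G$, on the edge programs or on $F$. Both proofs use the analysis behind the next result.

**Theorem 1.3.** *Let $F$ be admissible. There are functions $\alpha,\beta,\gamma:C\to[-\infty,\infty)$, a constant $\delta\in[-\infty,0]$, and a continuous nondecreasing function $h\ge0$ on an interval of $[-\infty,\infty)$, convex on the finite part of that interval, such that for all $n\ge3$*

$$x_1\circ\cdots\circ x_n=h\Big(\alpha(x_1)+\sum_{i=2}^{n-1}\gamma(x_i)+\beta(x_n)+(n-3)\delta\Big).\tag{1.4}$$

*The last term is omitted when $n=3$.*

Section 4 shows that no such formula need hold for $n=2$.

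## 2. Proofs of the theorems

We use three published results.

**(A)** (Aczél [1]; see also [5].) If a continuous associative operation on a nondegenerate real interval is strictly increasing in each variable, then there is a continuous strictly increasing real function $\gamma$ with $\gamma(x\circ y)=\gamma(x)+\gamma(y)$.

**(L)** (Ling [14].) Let $\oplus$ be a continuous, associative, nondecreasing operation on $[0,\tau]$ with identity $\tau$, and suppose $p\oplus p<p$ for $0<p<\tau$. Then there is a continuous strictly increasing $g:[0,\tau]\to[-\infty,0]$ with $g(\tau)=0$ such that $p\oplus q=h(g(p)+g(q))$, where $h(\xi)=g^{-1}(\max(\xi,g(0)))$.

**(S)** (Strassen [19].) Let $x,x^*\ge0$ have equal mass, and suppose $\sum_i x_i(c_i-\lambda)^+\le\sum_i x^*_i(c_i-\lambda)^+$ for all real $\lambda$. Then some stochastic matrix $K$ satisfies $\sum_i x_iK_{ij}=x^*_j$ for all $j$, and $\sum_jK_{ij}c_j\ge c_i$ whenever $x_i>0$.

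We start with Theorem 1.3. Put

$$m=\min C,\qquad \omega=m\circ m,\qquad C'=C\cap[\omega,\infty),\qquad \hat x=\max(x,\omega).$$

All values of $F$ lie in $C'$. Two facts about a continuous, convex, nondecreasing $f:C\to C$ will be needed:

$$x<y\ \text{ and }\ f(x)=f(y)\quad\text{imply}\quad f(y)=f(m);\tag{2.1}$$

$$\text{if }f(f(x))=f(x)\text{ for all }x,\text{ then }f\text{ is constant or }f(x)=\max(x,f(m)).\tag{2.2}$$

The first is immediate from convexity. For the second, $f$ is the identity on its range, which is an interval. If that interval is nondegenerate, convexity gives $f(x)\ge x$ everywhere. The range is then $C\cap[f(m),\infty)$, and monotonicity gives (2.2).

**Lemma 2.1.** *An admissible operation satisfies one of the following:*

(a) *$x\circ y=\hat x$ for all $x,y$, or $x\circ y=\hat y$ for all $x,y$;*

(b) *$C'$ is nondegenerate and $F$ is strictly increasing in each variable on $C'\times C'$;*

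(c) *$x\circ y=\hat x\circ\hat y$ and $\omega\circ x=x\circ\omega=\omega$ for all $x,y$.*

**Proof.** We have $m\circ\omega=\omega\circ m\ge\omega$. If the inequality is strict, (2.1) shows that $y\mapsto m\circ y$ and $y\mapsto y\circ m$ are strictly increasing on $C'$. Then (1.2) gives (b).

Otherwise $\omega\circ\omega=m\circ m\circ\omega=\omega$. By (2.2), each of the maps $y\mapsto\omega\circ y$ and $y\mapsto y\circ\omega$ is either the constant $\omega$ or $y\mapsto\hat y$.

Let $x\le\omega$. If $\omega\circ y=\omega$, then $\omega\le x\circ y\le\omega\circ y=\omega$. If not, then $\omega\circ y=y$, and $x\circ y=(x\circ\omega)\circ y=\omega\circ y$. So $x\circ y=\omega\circ y$ in both cases. By symmetry, $x\circ y=\hat x\circ\hat y$ for all $x,y$.

If both maps are constant, we have (c). If only the first is, then $x\circ y=\hat x\circ\omega\circ\hat y=\hat x\circ\omega=\hat x$, which is (a). The opposite case is symmetric. If neither is constant, then $\omega$ is an identity on the nondegenerate interval $C'$, and (1.2) gives (b). □

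**Proof of Theorem 1.3.** If $F$ is constant, take $h$ constant. In case (a), take $h(\xi)=\xi$, let one of $\alpha,\beta$ be $x\mapsto\hat x$, and let the other terms be zero. Three cases remain.

*Case 1: (b) holds.* Apply (A) on $C'$. For $x\in C$ and $y,y'\in C'$, evaluating $\gamma(y'\circ x\circ y)$ in two ways gives

$$\gamma(x\circ y)-\gamma(y)=\gamma(y'\circ x)-\gamma(y').$$

The left side is therefore independent of $y$. Use it to define $\gamma(x)$ on all of $C$. This extension is continuous and nondecreasing, and evaluating $\gamma(x\circ x'\circ y)$ shows that $\gamma(x\circ x')=\gamma(x)+\gamma(x')$ on $C$.

The interval $\gamma(C)$ is nondegenerate, is closed under addition, and has least element $\gamma_0=\gamma(m)$. Hence $\gamma_0\ge0$, $\gamma(C)=[\gamma_0,\infty)$ and $\gamma(C')=[2\gamma_0,\infty)$. Let $h$ be the inverse of $\gamma$ on $C'$. Then

$$x_1\circ\cdots\circ x_n=h(\gamma(x_1)+\cdots+\gamma(x_n))\qquad(n\ge2).\tag{2.3}$$

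For $\xi\ge2\gamma_0$ and $d>0$, apply (1.2) with $\gamma(x)=\gamma(y)=\xi/2$ and $\gamma(x')=\gamma(y')=\xi/2+d$. This gives

$$h(\xi)+h(\xi+2d)\ge2h(\xi+d),\tag{2.4}$$

so the continuous function $h$ is convex.

In the other two cases (c) holds. It then suffices to work on $C'$, which we translate so that $\omega=0$. A product is a convex nondecreasing function of each factor and vanishes when that factor does. It is therefore strictly increasing in each factor wherever it is positive.

*Case 2: (c) holds, $C'=[0,\infty)$, and $F$ is not constant.* The quotient $(x\circ y)/(xy)$ is nondecreasing in both variables and is not identically zero. So $(x\circ x)/x$ tends to $0$ as $x\to0$ and to $\infty$ as $x\to\infty$. Hence $\iota\circ\iota=\iota$ for some $\iota>0$, and by (2.2) $\iota$ is an identity on $C'$.

For $x>0$, the convex maps $y\mapsto x\circ y$ and $y\mapsto y\circ x$ vanish at $0$ and are positive at $\iota$. They therefore take the value $\iota$, so $x$ has a two-sided inverse $x'$. The maps $y\mapsto x\circ y$ and $y\mapsto x'\circ y$ are increasing, convex and inverse to each other, so they are linear. Thus $x\circ y=xy/\iota$, and (2.3) holds with $\gamma(x)=\ln(x/\iota)$ and $h(\xi)=\iota\exp\xi$.

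*Case 3: (c) holds and $C'=[0,T]$.* Let $\tau=T\circ T\circ T$. If $\tau=0$, all products of three or more factors vanish and we take $h$ constant. So assume $\tau>0$. The maps

$$\varphi_1(x)=x\circ T\circ T,\qquad\varphi_2(x)=T\circ x\circ T,\qquad\varphi_3(x)=T\circ T\circ x$$

send $[0,T]$ onto $[0,\tau]$. Define two operations on $[0,\tau]$ by

$$(w\circ T)\oplus\varphi_3(x)=w\circ x,\qquad\varphi_1(x)\otimes(T\circ w)=x\circ w,\tag{2.5}$$

where $0\le w\le T\circ T$ and $0\le x\le T$.

These operations are well defined. In either formula the two arguments range over $[0,\tau]$. If both are positive, they determine $w$ and $x$. If one is zero, so is the right side. The operations inherit monotonicity and (1.2) from $F$. They are continuous because a continuous surjection between compact rectangles is a quotient map. Taking $x=T$ or $w=T\circ T$ shows that both have identity $\tau$.

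Bracketing a triple product in both ways and applying (2.5) twice gives

$$x\circ y\circ z=(\varphi_1(x)\otimes\varphi_2(y))\oplus\varphi_3(z)=\varphi_1(x)\otimes(\varphi_2(y)\oplus\varphi_3(z)).\tag{2.6}$$

With $y=T$ this shows that $\oplus$ and $\otimes$ coincide. Then (2.6) shows that $\oplus$ is associative. Strict monotonicity at positive values gives $p\oplus p<p\oplus\tau=p$ for $0<p<\tau$. So (L) supplies $g$ and $h$.

Let $g(0)<\xi<\xi+2d\le0$. Apply (1.2) for $\oplus$ to first arguments with $g$-values $\xi+d$ and $\xi+2d$, and second arguments with $g$-values $-d$ and $0$. The result is (2.4). Since $h$ is continuous, nondecreasing, and constant to the left of $g(0)$, it is convex on $(-\infty,0]$.

Finally, (2.6) with $z=T\circ T$ reads

$$\varphi_1(x\circ y)=\varphi_1(x)\oplus\varphi_2(y)\oplus\varphi_3(T\circ T).$$

Apply this $n-3$ times in

$$x_1\circ\cdots\circ x_n=\varphi_1(x_1\circ\cdots\circ x_{n-2})\oplus\varphi_2(x_{n-1})\oplus\varphi_3(x_n).$$

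We obtain (1.4) with $\alpha=g(\varphi_1)$, $\gamma=g(\varphi_2)$, $\beta=g(\varphi_3)$ and $\delta=g(\varphi_3(T\circ T))$. □

We can now construct the examples.

**Proof of Theorem 1.1.** The hypotheses put $F$ in Case 1 or Case 2 above. In Case 2, undo the translation and use only costs in $[\omega+\iota,\infty)$. In both cases (2.3) holds, $\gamma$ takes every value in some $[\gamma_0,\infty)$ with $\gamma_0\ge0$, and $h$ is continuous, convex, increasing and unbounded on $[2\gamma_0,\infty)$. We may therefore specify an edge cost by its *length* $\gamma(c_e)\ge\gamma_0$. For the sum on $[0,\infty)$, both $h$ and $\gamma$ are the identity.

For $n\ge3$ put

$$Q=\lceil\ln n\rceil,\qquad R=nQ^2,\qquad N=R^{n+1}.$$

Take vertex-disjoint edges $e_1,\ldots,e_N$. Give $e_j$ position $j$, give $s$ position $0$, and give $t$ position $N+1$. For each $i=1,\ldots,n$, add the following *links of type $i$*:

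- from $s$ to the tail of $e_j$, for $j\le R^i$;
- from the head of $e_j$ to the tail of $e_{j+R^i}$, for $j\le N-R^i$;
- from the head of $e_j$ to $t$, for $j>N-R^i$.

All capacities are 1. The *span* of a link is the difference between the positions it joins. A link of type $i$ has span at most $R^i$, and the spans along any path add up to $N+1$. Let $\pi_i(p)$ be the fraction of this total contributed by the links of type $i$ on the path $p$.

Choose $W$ so large that there are numbers $\lambda_i\ge2\gamma_0(N+1)$ with

$$h(\lambda_i)=W(Q/R)^i,\qquad i=1,\ldots,n.$$

Give each $e_j$ length $\gamma_0$. Give a link of type $i$ and span $d$ the length $d\lambda_i/(N+1)$, reduced by $\gamma_0$ unless the link ends at $t$. All lengths are at least $\gamma_0$, and a path $p$ has length $\sum_i\pi_i(p)\lambda_i$. By convexity its cost satisfies

$$c(p)\le W\sum_i\pi_i(p)(Q/R)^i,\tag{2.7}$$

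with equality if $p$ uses only one type. The links of type $i$ and the edges $e_j$ form $R^i$ edge-disjoint paths. Hence

$$V(R^i)\ge WQ^i.\tag{2.8}$$

Now let $z$ be feasible, and let $N\sigma_i$ be the sum of its flows on the links of type $i$. Every path uses one of $e_1,\ldots,e_{R^n}$, so $|z|\le R^n$. A path has one more link than it has edges $e_j$. Therefore

$$\sum_i\sigma_i\le\frac{N+|z|}{N}\le1+\frac1R,\qquad\sum_pz_p\pi_i(p)\le\sigma_iR^i.\tag{2.9}$$

Apply (2.7) to a vector $0\le x\le z$ of mass at most $R^i$. Bound the contribution of the types $j\le i$ by (2.9), and that of the other types by the mass of $x$. This gives

$$V_z(R^i)\le W\sum_{j\le i}\sigma_jQ^j+WR^i(Q/R)^{i+1}.$$

If $\rho V_z\ge V$, then (2.8) yields

$$\frac1\rho\le\sum_{j\le i}\sigma_jQ^{j-i}+\frac QR,\qquad i=1,\ldots,n.\tag{2.10}$$

Summing over $i$,

$$\frac n\rho\le\frac Q{Q-1}\Big(1+\frac1R\Big)+\frac1Q=1+o(1).$$

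So $r\ge(1-o(1))n$. The graph has $2N+2$ vertices, and $\ln(2N+2)=(1+o(1))n\ln n$. Taking the largest $n$ with $2N+2\le k$ proves the theorem. □

For Theorem 1.2 we first remove the edge programs. A *network* is a composition of one-variable programs $\max\{c_ex:\ 0\le x\le b_e\}$. A *flow* is a nonnegative vector $x$ indexed by the paths, and its *load* on $e$ is $x(e)=\sum_{p\ni e}x_p$. For a set $B$ of edges, $x(B)$ and $b(B)$ denote the sums of the loads and of the capacities over $B$.

**Lemma 2.2.** *For every $G$-composition of s.c.p.g. programs under an admissible $F$, there is a network with the same operation and the same width whose nesting ratio is at least as large.*

**Proof.** Replace each edge $e$ by parallel edges, one for each column $i$, with cost $c^{(e)}_i$ and capacity $\bar x^{(e)}_i$. The minimal cuts of the new graph are obtained from those of $G$ by replacing each edge with all its copies, so the width is unchanged. The network has the same variables and costs as the composition, and its feasible flows are feasible for the composition. It remains to show that $V$ has not decreased.

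Take a feasible vector of the composition and an edge $e$ with marginal $x$. Let $x^*=\bar x^{|x|}$ be the truncated greedy vector of $e$. Given $\lambda$, the entries of $x$ with $c_i>\lambda$ form a feasible vector of some mass $u\le|x|$. By the s.c.p.g. property,

$$\sum_ix_i(c_i-\lambda)^+\le c\bar x^u-\lambda u\le\sum_ix_i^*(c_i-\lambda)^+.$$

Take $K$ from (S). In each variable that uses column $i$ of $e$, switch a fraction $K_{ij}$ to column $j$. The marginal at $e$ becomes $x^*\le\bar x$, while the mass and the other marginals are unchanged. The cost of a variable is convex and nondecreasing in the cost chosen at $e$, so by Jensen's inequality the value does not fall. Doing this for every edge produces a feasible flow of the network. □

The next lemma is the main step. It bounds the value lost by avoiding a set of edges that has little capacity in each minimal cut. Such a set may meet every path of a given flow, so the flow has to be rerouted.

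**Lemma 2.3.** *Consider a network with an admissible operation. Let $0<\varepsilon<1$ and $\mu>0$, and let $D$ be a set of edges with $b(B\cap D)\le\mu$ for every minimal cut $B$. For every feasible flow $x$ there is a flow $x'$ that avoids $D$, has $x'(e)\le x(e)$ for all $e$, and satisfies*

$$cx'\ge(1-\varepsilon)cx-7V(\mu)/\varepsilon.\tag{2.11}$$

**Proof.** Call a path *long* if it has at least three edges, and *short* otherwise. We prove the lemma for any nonnegative path costs such that

$$c(p)=h(\ell(p))\quad\text{for all long }p,\tag{2.12}$$

where $\ell(p)=\sum_{e\in p}\ell_e$ with real $\ell_e$, and $h:\mathbb R\to[0,\infty)$ is convex and nondecreasing.

This suffices. In (1.4), replace each value $-\infty$ of $\alpha,\beta,\gamma,\delta$ by $-Z$, with $Z$ large. For an edge not joining $s$ directly to $t$, let $\ell_e$ be $\alpha(c_e)-\delta$ if it leaves $s$, $\beta(c_e)$ if it enters $t$, and $\gamma(c_e)+\delta$ otherwise. Interpolate $h$ linearly between the finitely many lengths of long paths, and extend it by a constant to the left and linearly to the right. Keep the costs of short paths. The resulting costs satisfy (2.12) and tend to the true costs as $Z\to\infty$. The conclusion passes to the limit, since the feasible flows form a compact set and $V(\mu)$ is continuous in the costs.

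Let $M=V(\mu)/\mu$, and call a path *expensive* if its cost exceeds $M$. In a feasible flow the expensive paths have mass less than $\mu$, by the definition of $V(\mu)$. Thus

$$\text{the expensive paths of a feasible flow have total value at most }V(\mu).\tag{2.13}$$

Discard from $x$ the expensive paths, the paths of cost zero, and the short paths that meet $D$. The edges leaving $s$ form a minimal cut, as do the edges entering $t$, so the short paths meeting $D$ have mass at most $2\mu$. We have lost value at most $3V(\mu)$. The remaining short paths go into $x'$ unchanged. Let $x^\circ$ consist of the remaining long paths. We may assume $x^\circ\ne0$.

Colour each inner vertex red or blue, independently and uniformly. For a colouring $\chi$, let $x^\chi$ be the part of $x^\circ$ on paths whose first inner vertex is red and whose last inner vertex is blue. Then $4\,\mathbb E\,x^\chi=x^\circ$. Moreover, every path made of edges used by $x^\chi$ is long. We shall find a flow $f^\chi$ avoiding $D$, with loads at most those of $x^\chi$, such that

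$$cf^\chi\ge(1-\varepsilon)cx^\chi-V(\mu)/\varepsilon.\tag{2.14}$$

Adding $4\,\mathbb E f^\chi$ to the retained short paths then gives (2.11).

Let $\xi_0$ be the largest length of a long path that is not expensive, and put $\theta_j=(1-\varepsilon)^jM$. For each path $p$ of $x^\chi$, choose a supporting line $S_p$ of $h$ at $\ell(p)$. Its slope is nonnegative, so

$$0<c(p)\le S_p(\xi_0)\le h(\xi_0)\le M.$$

Put $p$ in class $j\ge1$ if $\theta_j<S_p(\xi_0)\le\theta_{j-1}$, and multiply $S_p$ by $\theta_j/S_p(\xi_0)$. This factor lies in $[1-\varepsilon,1)$. Since $h\ge0$, the new line still lies below $h$.

The new lines of class $j$ all pass through $(\xi_0,\theta_j)$. For each nonempty class, let $L_j$ be one of least slope. It lies above the others to the left of $\xi_0$. Thus $L_j$ is nondecreasing and

$$L_j\le h,\qquad L_j(\xi_0)=\theta_j,\qquad L_j(\ell(p))\ge(1-\varepsilon)c(p)\ \text{ for }p\text{ in class }j.\tag{2.15}$$

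For a flow $y$, write $L_j[y]=\sum_py_pL_j(\ell(p))$. Since $L_j$ is affine, $L_j[y]$ is a linear function of the loads of $y$.

Let $x_j$ be the part of $x^\chi$ in class $j$. Let $f_j$ be a maximum flow for the capacities that equal $x_j(e)$ outside $D$ and zero on $D$. By the max-flow min-cut theorem, with $B$ ranging over minimal cuts,

$$|f_j|=\min_B x_j(B\setminus D)\ge|x_j|-\mu.$$

The differences $x_j(e)-f_j(e)$ are nonnegative and satisfy flow conservation. As the graph is acyclic, they are the loads of a flow $y_j$ of mass at most $\mu$. All paths of $f_j$ and $y_j$ are long. By (2.12) and (2.15),

$$cf_j\ge L_j[f_j]=L_j[x_j]-L_j[y_j]\ge(1-\varepsilon)cx_j-L_j[y_j].$$

The flow $\sum_jy_j$ is feasible. By (2.13) and $L_j\le h$, its expensive paths contribute at most $V(\mu)$ to $\sum_jL_j[y_j]$. Every other path $p$ of $y_j$ has $\ell(p)\le\xi_0$, and so $L_j(\ell(p))\le\theta_j$. Consequently

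$$\sum_jL_j[y_j]\le V(\mu)+\mu\sum_{j\ge1}\theta_j=V(\mu)/\varepsilon.$$

Thus $f^\chi=\sum_jf_j$ satisfies (2.14). □

**Proof of Theorem 1.2.** By Lemma 2.2 we may consider a network. The function $V$ is nondecreasing, concave, piecewise linear and bounded. We may assume that it is not identically zero. Fix $0<\varepsilon<1/2$. Let $q$ and $d$ be the least positive integers with

$$q^q\ge2k/\varepsilon,\qquad(1+\varepsilon)^d\ge7/\varepsilon^2,\tag{2.16}$$

and put $n=q+d$. Note that $q\ge2$.

Choose $u_0>0$ such that $V$ is linear on $[0,u_0]$. Given $u_i$, let $u_{i+1}$ be the least $u\ge qu_i$ with $V(u)\ge(1+\varepsilon)V(u_i)$. Stop when there is no such $u$. This happens after finitely many steps.

We construct flows $f_0,f_1,\ldots$ with

$$|f_i|\le u_i,\qquad cf_i\ge(1-2\varepsilon)V(u_i),\tag{2.17}$$

such that the flows with indices in any one residue class modulo $n$ have total loads at most $(1+\varepsilon)b$.

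For $i<n$, take an optimal flow for $V(u_i)$. For $i\ge n$, let

$$y=f_{i-n}+f_{i-2n}+\cdots,\qquad D=\{e:\ y(e)>\varepsilon b_e\}.$$

Then $|y|\le2u_{i-n}$. A path meets a minimal cut $B$ at most $k$ times, so

$$b(B\cap D)\le\frac{y(B)}\varepsilon\le\frac{2k\,u_{i-n}}\varepsilon\le q^qu_{i-n}\le u_{i-d}.$$

Apply Lemma 2.3, with $\mu=u_{i-d}$, to an optimal flow for $V(u_i)$, and call the result $f_i$. By (2.16) we have $V(\mu)\le\varepsilon^2V(u_i)/7$, so (2.17) holds. On $D$, the loads of $y+f_i$ are those of $y$. Outside $D$, they are at most $\varepsilon b_e+b_e$. This completes the construction.

It follows that

$$z=\frac1{(1+\varepsilon)n}\sum_if_i$$

is feasible. We claim that for all $v\ge0$,

$$V_z(v)\ge\frac{1-2\varepsilon}{(1+\varepsilon)^2n}\,V(v).\tag{2.18}$$

For $v\le u_0$, use the fraction $v/u_0$ of the summand of $z$ belonging to $f_0$. Otherwise let $i$ be the largest index with $u_i\le v$. If $V(v)\le(1+\varepsilon)V(u_i)$, use the summand belonging to $f_i$. If not, then $u_{i+1}$ exists and

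$$v<u_{i+1}\le\max(v,qu_i)\le nv.$$

The summand belonging to $f_{i+1}$ then has mass at most $v$, and $V(u_{i+1})\ge V(v)$. In each case (2.17) gives (2.18).

Hence $r\le(1+\varepsilon)^2(q+d)/(1-2\varepsilon)$. For fixed $\varepsilon$, the number $d$ is constant and $q=(1+o(1))\ln k/\ln\ln k$. Since $\varepsilon$ is arbitrary, the theorem follows. □

## 3. Earlier results

The results of [3, 4, 11] concern exact optimality. Serial-parallel width was introduced by Meir and Parkes [15] for routing games. Deligkas and Meir [6] characterized it by excluded minors, which are variants of a generalized Braess graph. That graph has width $k$, and one of its paths meets $k$ edge-disjoint paths. With unit capacities and nearly equal path costs that favour this path, the greedy algorithm loses a factor close to $k$. Theorem 1.2 improves on this exponentially, still without ever decreasing a variable.

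The ratio (1.3) is a fractional form of the cardinality robustness studied for matchings by Hassin and Rubinstein [10]. The closest quantitative result that we know is due to Kobayashi and Takazawa [13], for randomized robust knapsack solutions. In terms of an exchangeability parameter $\nu$, they place the worst loss between $\Omega(\log\nu/\log\log\nu)$ and $O(\log\nu)$. The use in Theorem 1.1 of geometrically spaced classes competing for one resource is in the spirit of their example.

Averaging optimal solutions over geometrically spaced scales is also a known device; see Goel and Meyerson [8] and [13]. By itself it gives a bound that grows with the number of scales, and that number is unbounded on graphs of fixed width. Lemma 2.3 removes this dependence. The incremental flow problems of [7, 9] are different from ours, since in them the network itself grows.

As for Theorem 1.3, strictly increasing operations are covered by Aczél [1], and Archimedean operations with an identity at an endpoint by Ling [14]. In the latter setting the link between the Monge property and convexity of the generator is classical [18], and separate convexity is studied in [12]. Additive generators in the absence of an identity are investigated in [16, 17]. The substitution (2.5) adapts the standard treatment of generalized associativity [2]. According to [3], Kahn obtained unpublished results on operations on the real line with a fixed point; we have not seen them. Theorem 1.3 assumes no identity, fixed point, commutativity or cancellation law.

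## 4. Remarks

Convexity cannot be dropped from Theorem 1.2, even for two edges in series. An example in [3] shows that the greedy algorithm can miss the optimum when $F=\min$. In fact the nesting ratio is then unbounded. With $Q$ and $R$ as in the proof of Theorem 1.1, consider

$$\begin{aligned}\max\quad&Q^nx_0+\sum_{i=1}^n(Q/R)^ix_i\\ \text{s.t.}\quad&\sum_{i=0}^nR^{-i}x_i\le1,\qquad\sum_{i=0}^{n+1}x_i\le R^n,\qquad x\ge0.\end{aligned}$$

Its greedy vector is $(1,0,\ldots,0,R^n-1)$. No feasible vector of mass $v$ has value above $Q^n\min(v,1)$, so the program is s.c.p.g. Compose it in series with $\max\{y:\ 0\le y\le R^n\}$ under $F=\min$. The only effect is to change the cost of $x_0$ to 1. Now $V(R^i)\ge Q^i$, and (2.10) holds with $\sigma_j=R^{-j}z_j$ for $0\le j\le n$. These numbers add up to at most 1, so $r\ge(1-o(1))n$.

The restriction $n\ge3$ in Theorem 1.3 is necessary. Let $\Phi(a,b)=ab(a+b)$, and define on $C=[0,20]$

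$$x\circ y=\Phi\big((x-1)^+,(y-1)^+\big)\big/\Phi(19,19).$$

This operation is continuous, nondecreasing, convex in each variable and Monge. Its values are at most 1, so all triple products vanish and it is associative. However,

$$\Phi(1,11)>\Phi(4,4),\qquad\Phi(4,19)>\Phi(8,11),\qquad\Phi(8,4)>\Phi(1,19),$$

the values being $132>128$, $1748>1672$ and $384>380$. The left sides use the same first arguments and the same second arguments as the right sides. A representation $x\circ y=h(\alpha(x)+\beta(y))$ with $h$ nondecreasing would therefore give three strict inequalities whose two sides have equal sums, which is impossible.

Two questions remain. Theorem 1.3 gives a form that every admissible operation must have, but it does not say which choices of $\alpha,\beta,\gamma,\delta,h$ occur. Also, our bounds are asymptotic, and we do not know the largest nesting ratio for any fixed width $k\ge2$.
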